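# Local Exploration with Merging: Near-Optimal Regret for Bandits with a Translating Response

Claude

*Autonomous unpublished manuscript*

**Summary**

A self-optimizing network must follow a best configuration that moves as conditions change. We determine the cost of doing so, up to logarithmic factors, when the response drifts by translation. The $M$ actions form a finite abelian group, such as a parameter grid with wrap-around, and rewards lie in $[0,1]$. An oblivious adversary shifts an unknown response at most once every $p$ slots, each time by one of $m$ known steps. The shifts are not observed. The shape of the response may also change, with total variation $V$. We prove that the minimax dynamic regret over $T$ slots is

$$\min\Big\{T,\ \sqrt{MT}+T\sqrt{m/p}+(MV)^{1/3}T^{2/3}\Big\}$$

up to a factor $O(\log^3T)$. General switching bounds have $M$ in place of $m$ in the second term. Our algorithm knows neither $p$ nor $V$, and needs no unimodality, smoothness or reward gap. It explores locally and merges candidates that it cannot tell apart into one randomized action. An entropy argument shows that few merges are needed. For a Lipschitz response translating on a torus with known speed limit $v$, it follows that motion costs $v^{1/3}$ per slot, up to logarithms, in every fixed dimension.

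**KEYWORDS:** Non-stationary bandits, dynamic regret, local exploration, sequential tests, entropy

## 1 | INTRODUCTION

The performance of a cellular network depends on parameters whose best values vary with the traffic and the positions of the users. A controller without a model of the network can only apply a configuration and observe a noisy measurement. The map from configurations to expected performance is called the *response*.

Alcaraz, Ayala-Romero, Vales-Alonso and Losilla-Lopez [1] proposed to follow the optimum by local exploration. Their algorithm, LEOS, samples a small neighborhood, ends the stage with a sequential test, and moves to the winner. They ask how long a stage should last, whether the optimum can be tracked, and what tracking costs. In their experiments the optimum is displaced to an adjacent region every $p$ slots. Their theorems, however, concern a response that does not change.

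We formalize such displacements as hidden translations of the response. If there are $m$ possible steps, one may hope to pay only for an $m$-armed bandit problem after each of them, that is, $\sqrt{m/p}$ per slot. The obstacle is that errors accumulate. In $p$ slots the controller resolves differences of order $\varepsilon=\sqrt{m/p}$, so it may move to a neighbor that is worse by $\varepsilon$. Repeated errors can take it down a gentle slope and far from the optimum. Keeping every plausible location avoids this, but the list of locations may grow to size $M$.

We show that the total loss from these errors can be held to $O(\varepsilon\log M\log T)$, however many translations occur. The controller tracks a probability distribution over actions, which we call a *pattern*. When two substantially different translates of the pattern both perform well, it replaces the pattern by their average. Each merge costs $O(\varepsilon)$, and only $O(\log M\log T)$ merges are possible. Between merges, the plausible translates overlap so much that one set of samples tests them all.

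Section 2 discusses earlier work, and Section 3 states the problem. Section 4 describes the algorithm, Section 5 gives the performance bounds, and Section 6 concludes. The proofs are in the Appendix.

## 2 | RELATED WORK AND CONTRIBUTION

### 2.1 | Related Work

Unimodal bandits on graphs were studied in [2,3]. Combes and Proutiere [3] analyze a sliding-window algorithm for means that change slowly in time. Their bound depends on how often neighboring actions are nearly tied, and includes a term linear in $M$. It does not cover abrupt displacements.

For unstructured actions, $S$ switches cost $\tilde\Theta(\sqrt{MST})$ [4]. This rate is attainable without knowing $S$ [5–7], even against arbitrary oblivious rewards [8]. A variation budget $V$ costs $\tilde\Theta((MV)^{1/3}T^{2/3})$ [9,10]. In these results one translation counts as a full switch and can have variation 1. They therefore give no worst-case guarantee for our problem when $p<M$. Table 1 compares the approaches.

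| Work | Structure used | Regret per slot due to motion, up to logarithms |
|---|---|---|
| [1] | Unimodality | Not bounded |
| [3] | Unimodality, slow drift, separation | Abrupt shifts not covered |
| [4–8] | Number of switches | $\sqrt{M/p}$ |
| [9,10] | Total variation | $(M/p)^{1/3}$ |
| This paper | Translation with a speed limit | $\sqrt{m/p}$, which is optimal |

**TABLE 1** Guarantees for a response shifted every $p$ slots

For Lipschitz rewards in dimension $d$ that change by at most $v$ per slot, the method of [11] costs $\tilde O(v^{1/(d+3)})$ per slot. Adaptation to significant shifts of Lipschitz rewards is treated in [12]. Noisy search for a moving target, as in [13], assumes that the signal produced by the target is known.

Several of our tools are borrowed. Growing a set by adjoining a translate recalls the cube-doubling argument of Babai and Szemerédi [14]. Lemma 2 combines the extraction of Bernoulli parts [15] with the calculation behind the binomial mechanism of differential privacy [16]. Sharing samples among overlapping distributions appears in [17], and truncated importance weights in [18]. Our scouts follow the randomized multiscale checks of [5,10]. To our knowledge, the merging rule and its use to stop errors from accumulating are new.

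### 2.2 | Contribution

In the model of Section 3:

- We give an algorithm whose cost of motion depends on the total number of actions only through logarithms. It adapts to unknown change times, change rate and deformation (Theorem 1).
- We show that each term of its regret bound is necessary, up to logarithms (Theorem 2).
- We obtain the minimax rate, up to logarithms, for translating Lipschitz responses with a known speed limit. The exponent of the speed does not depend on the dimension (Theorem 3).

## 3 | THE TRACKING PROBLEM

### 3.1 | Problem Formulation

The action set $\mathcal A$ is a finite abelian group of order $M\ge2$. The responses $\mu_1,\dots,\mu_T:\mathcal A\to[0,1]$ are fixed in advance and unknown, and $T\ge2$. In slot $t$ the controller chooses $a_t$ and observes $Y_t\in[0,1]$, whose conditional mean is $\mu_t(a_t)$. With $\mu_t^*=\max_a\mu_t(a)$, the regret is

$$R(T)=E\sum_{t=1}^T(\mu_t^*-Y_t).$$

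### 3.2 | Translation Structure

Let $\mathcal N\subseteq\mathcal A$ be a known set of steps, with $0\in\mathcal N$ and $m=|\mathcal N|\ge2$. Fix an integer $p\ge1$ and numbers $V,\zeta\ge0$. The responses belong to the class $\mathcal C(p,V,\zeta)$ if there are positions $X_t\in\mathcal A$ and shapes $g_t:\mathcal A\to[0,1]$ with the following properties.

1. **Motion.** $X_{t+1}-X_t\in\mathcal N$, and the times at which this difference is nonzero are at least $p$ apart. We call them *moves*.
2. **Deformation.** $\sum_{t<T}\|g_{t+1}-g_t\|_\infty\le V$.
3. **Model error.** $|\mu_t(a)-g_t(a-X_t)|\le\zeta$ for all $a$ and $t$.

The case $V=\zeta=0$ is pure translation of an arbitrary function. For $d$ parameters with $k\ge3$ values each, take $\mathcal A=\mathbb Z_k^d$. Steps to adjacent cells give $m=3^d$, which for $d=2$ is the nine-action region of [1]. Steps in one coordinate at a time give $m=2d+1$.

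A grid without wrap-around is covered if the response vanishes outside a region that stays within the grid. Embed the grid in a torus, and emulate an unavailable action by playing any action and reporting 0.

Throughout, $C$ and $c$ denote positive absolute constants.

## 4 | LOCAL EXPLORATION WITH MERGING

The algorithm, LEM, runs in blocks. Within a block, *scouts* look for good actions and a *tracker* follows the best one found. A *record* $r$, initially 0, stores the best performance certified by a scout. Each block has an accuracy $\varepsilon=2^{-J}\le1/2$, which determines the parameters

$$L=\lceil40\ln T\rceil,\qquad n=L/\varepsilon^2,\qquad H=n\varepsilon=\sqrt{nL},\qquad W=2MLn. \tag{1}$$

Only accuracies with $W\le T$ are used. Hence $M\le T$, $1/T\le\varepsilon$ and $J+1\le L$. Also $L\ge28$.

### 4.1 | Patterns

A pattern is a convolution $\kappa=\lambda_1*\dots*\lambda_L$ of probability distributions on $\mathcal A$, called its *factors*. Its translate with center $x$ is $\kappa_x(a)=\kappa(a-x)$. Define

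$$Q=\big\{v\in\mathcal A:\ \mathrm{TV}\big(\lambda_b,\lambda_b(\cdot-v)\big)\le\tfrac12\ \text{ for every } b\big\},$$

where TV is total variation distance. This set is symmetric and contains 0.

If $v=y-z\notin Q$, we *merge* $z$ and $y$ as follows. Choose a factor that violates the inequality and replace it by $\frac12(\lambda_b+\lambda_b(\cdot-v))$. Since the group is abelian, the new pattern satisfies

$$\kappa'_z=\tfrac12(\kappa_z+\kappa_y). \tag{2}$$

The set $Q$ is then recomputed.

### 4.2 | Local Exploration and Stopping Rule

The tracker stores a pattern, a level $\theta$, and its last two *outcomes*. Each outcome is a center or is empty. Let $Z$ be the set of centers among these two outcomes.

A *restart at $a$* sets every factor to the point mass at 0, both outcomes to $a$, and $\theta=r-2\varepsilon$. The tracker then repeats the following stage.

1. **Hold.** If the latest outcome is a center $z$, draw actions from $\kappa_z$. Stop after $mn$ samples, or earlier if the running sum of $\theta-Y$ exceeds $11mH$. If the latest outcome is empty, skip this step.

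2. **Test.** Activate all pairs $(z,x)$ with $z\in Z+\mathcal N$ and $x\in z+Q$, each with deficit 0. Perform up to $n$ rounds. In each round, for every $z$ that still has an active pair, draw $a\sim\kappa_z$ and observe $Y$. Add
$$\theta-\min\{\kappa_x(a)/\kappa_z(a),\,2\}\,Y \tag{3}$$
to the deficit of each active pair $(z,x)$. Deactivate a pair once its deficit exceeds $4H$. A point $x$ *survives* if some pair $(z,x)$ is still active after round $n$.

3. **Decide.** If nothing survives, the new outcome is empty. Otherwise it is an arbitrary survivor $z$. If some survivor $y$ lies outside $z+Q$, merge $z$ with one such $y$, lower $\theta$ by $8\varepsilon$, and set both outcomes to $z$.

A test may examine up to $M$ candidates, but it samples from at most $2m$ distributions.

### 4.3 | Scouts

For $j=1,\dots,J$, put $\Delta_j=2^{-j}$ and $n_j=L/\Delta_j^2$. Divide the block into consecutive *windows of type $j$*, each of length $w_j=2Ln_j$.

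Independently for each window, with probability $\varepsilon/\Delta_j$, a scout is launched at a uniformly random action. It plays that action in the $n_j$ slots of the window whose index in the block is $2j$ modulo $2L$. It is aborted if the running sum of $r-Y$ exceeds $L/\Delta_j$, where each term uses the record current at that sample.

Suppose a scout finishes with sample mean $\bar Y$ and $\bar Y-\Delta_j>r$. Then the record becomes $\bar Y-\Delta_j$, and the tracker abandons its stage and restarts at the scout's action.

Every slot not used by a scout goes to the tracker. In particular it receives all odd slots, so a stage lasts at most $7mn$ slots.

### 4.4 | Blocks and Adaptation

Let $t_0$ be the first slot of the block, and let $r_t$ be the record at the end of slot $t$, with $r_{t_0-1}=0$. An *alarm* is raised if both outcomes are empty, or if

$$D_t:=\sum_{s=t_0}^t(r_t-Y_s)>100L^2\varepsilon W. \tag{4}$$

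Note that $D_t$ compares every sample of the block with the latest record.

> **Algorithm 1** Local Exploration with Merging
>
> **Input:** $\mathcal A,\mathcal N,T$.
>
> 1. Let $\varepsilon$ be the smallest power of two for which $W\le T$.
> 2. Start a block: set $r=0$, draw fresh scout choices, and restart the tracker at any action.
> 3. Run the scouts and the tracker until $W$ slots have passed or an alarm is raised.
> 4. If more than $2T/W$ blocks have ended at this accuracy, double $\varepsilon$. Return to step 2.
>
> If $\varepsilon>1/2$, play arbitrarily.

The computation per slot is polynomial in $M$ and $L$.

## 5 | PERFORMANCE ANALYSIS

### 5.1 | Properties of Patterns

The first two lemmas show that merges are few, and that candidates which cannot be merged can share their samples.

**Lemma 1.** Between two restarts there are at most $8L\ln M\le L^2/5$ merges.

*Proof.* See Appendix A.1.

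**Lemma 2.** If $x-z\in Q$, then $\sum_a(\kappa_x(a)-2\kappa_z(a))_+\le1/T$.

*Proof.* See Appendix A.2.

Lemma 2 is the reason for using $L$ factors. With a single factor, a constant fraction of $\kappa_x$ could lie where $\kappa_z$ never samples. Convolution makes that fraction exponentially small in $L$, while the number of merges grows only linearly in $L$.

### 5.2 | Analysis of a Block

For a block $B$, let $S_B$ be the number of moves inside it and $V_B$ its deformation. The next two lemmas hold for all blocks simultaneously, on an event of probability at least $1-1/T$ defined in Appendix A.3.

**Lemma 3 (cost of a block).** If $B$ has accuracy $\varepsilon$, then for every power of two $\Delta\in[\varepsilon,1/2]$,

$$\sum_{s\in B}(\mu_s^*-Y_s)\le C\Big[L^2\varepsilon W+(\Delta+\zeta)|B|+\frac{L^2S_B}{\Delta}+\frac{L^2V_B}{\Delta^2}\Big].$$

*Proof.* See Appendix A.4.

**Lemma 4 (motion causes no alarm).** Suppose that $\varepsilon\ge\zeta$ and $p\ge2mL^2/\varepsilon^2$. Then every block of accuracy $\varepsilon$ that ends in an alarm has $V_B>\varepsilon$.

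*Proof.* See Appendix A.5.

### 5.3 | Performance Bounds

Define
$$\Psi=\sqrt{MT}+T\sqrt{m/p}+(MV)^{1/3}T^{2/3}+\zeta T.$$

**Theorem 1 (upper bound).** For every finite abelian group $\mathcal A$, every step set $\mathcal N$, and every response sequence in $\mathcal C(p,V,\zeta)$, LEM satisfies

$$R(T)\le C\,\Psi\ln^3T.$$

It does not use $p$, $V$ or $\zeta$.

*Proof.* See Appendix A.6.

The bound therefore holds for the most favorable way of splitting the changes into motion, deformation and model error.

For pure translation with known $p$, the horizon can be removed. Running LEM afresh every $Mp$ slots gives

$$\limsup_{T\to\infty}\frac{R(T)}T\le C\sqrt{\frac mp}\,\ln^3(Mp). \tag{5}$$

On $\mathbb Z_k^d$ with steps in one coordinate at a time, the right side is polynomial in $d$, although there are $k^d$ actions. Their number still determines how long the initial search takes.

**Theorem 2 (lower bound).** For all $\mathcal A,\mathcal N,T,p,V,\zeta$ and every policy, some response sequence in $\mathcal C(p,V,\zeta)$ with Bernoulli rewards gives

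$$R(T)\ge c\min\{T,\Psi\}.$$

This holds even if the policy knows the parameters and each response is a single peak on a flat floor.

*Proof.* See Appendix A.7.

A speed limit on the optimum alone would not give (5). If the shape may change freely once per period, the regret per slot on $\mathbb Z_k^d$ can be forced to $c\min\{1,\sqrt{k^{d-1}/p}\}$; see the end of Appendix A.7. Thus the translation structure already matters for two parameters.

**Theorem 3 (continuous parameters).** Let the actions be $(\mathbb R/\mathbb Z)^d$ with the sup metric. Let $\mu_t(a)=g(a-x_t)$, where $g$ is an unknown 1-Lipschitz function with values in $[0,1]$. The unknown path $(x_t)$ is fixed in advance and satisfies $|x_{t+1}-x_t|\le v$ for a known $v\in(0,1]$. The minimax regret $R^*(T)$ satisfies

$$c_d\big(T^{\frac{d+1}{d+2}}+v^{1/3}T\big)\le R^*(T)\le C_d\big(T^{\frac{d+1}{d+2}}+v^{1/3}T\big)\ln^3T,$$

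where $c_d,C_d>0$ depend only on $d$.

*Proof.* See Appendix A.8.

The first term is the stationary rate [19]. The second replaces the term $v^{1/(d+3)}T$ obtained by treating the motion as general drift [11].

## 6 | CONCLUSIONS

A translating response can be tracked, up to logarithmic factors, at the cost of one local bandit problem per move. A stage of order $m\log T/\varepsilon^2$ samples with a fixed stopping boundary is enough, and the accuracy $\varepsilon$ can be chosen online. What prevents errors from accumulating is that the controller merges close contenders instead of choosing between them.

Three questions remain open. The power of the logarithm is probably not optimal. Commutativity is used in (2) and in Lemma 2, so noncommuting motions are not covered. Finally, we do not treat general responses that slide across the edge of a bounded grid.

## APPENDIX

## A PROOFS

### A.1 Proof of Lemma 1

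Let $\lambda'=\lambda(\cdot-v)$ and $\bar\lambda=(\lambda+\lambda')/2$, where $\mathrm{TV}(\lambda,\lambda')>1/2$. Translation preserves Shannon entropy. By Pinsker's inequality,

$$\mathrm{Ent}(\bar\lambda)-\mathrm{Ent}(\lambda)=\tfrac12\mathrm{KL}(\lambda\|\bar\lambda)+\tfrac12\mathrm{KL}(\lambda'\|\bar\lambda)\ge\tfrac12\mathrm{TV}(\lambda,\lambda')^2>\tfrac18.$$

Each of the $L$ factors has entropy between 0 and $\ln M$, and $\ln M\le L/40$. ∎

### A.2 Proof of Lemma 2

Let $v=x-z$. For a factor $\lambda$, set $\rho(a)=\frac12\min\{\lambda(a),\lambda(a+v)\}$. The measure $\rho(a)+\rho(a-v)$ is at most $\lambda(a)$. Its mass is at least $1/2$ because $v\in Q$. Hence $\lambda$ is an equal mixture of some distribution and the law of $U+\beta v$, where $\beta$ is a fair bit independent of $U$.

Sample all factors independently in this way, and condition on everything except the bits. A sample from $\kappa_z$ then has the form $a_0+Sv$, with $S\sim\mathrm{Bin}(k,1/2)$. The corresponding sample from $\kappa_x$ is $a_0+(S+1)v$. The number of bits $k$ has law $\mathrm{Bin}(L,1/2)$.

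For $i<2k/3$ we have $P(S=i)\le2P(S=i+1)$. Hoeffding's inequality gives $P(S\ge2k/3)\le e^{-k/18}$. Averaging over the conditioning, every set $A\subseteq\mathcal A$ satisfies

$$\kappa_x(A)\le2\kappa_z(A)+\Big(\frac{1+e^{-1/18}}2\Big)^L\le2\kappa_z(A)+e^{-L/40}.$$

Take $A=\{a:\kappa_x(a)>2\kappa_z(a)\}$. ∎

We record two consequences. Write $F_s(x)=\sum_a\kappa_x(a)\mu_s(a)$, and let $x-z\in Q$. The weighted reward in (3) has conditional mean

$$\sum_a\min\{\kappa_x(a),2\kappa_z(a)\}\mu_s(a)\in[F_s(x)-1/T,\ F_s(x)]. \tag{A1}$$

Since $Q$ is symmetric, Lemma 2 also applies with $x$ and $z$ exchanged. For any $u\in[\mu_s^*,2]$, integrating the nonnegative function $u-\mu_s$ gives

$$u-F_s(z)\le2\big(u-F_s(x)\big)+2/T. \tag{A2}$$

### A.3 The Good Event

Call a window $I$ of type $j$ *quiet* if it contains no move and its deformation is at most $\Delta_j$. If $s$ is its first slot, put $\gamma_I=\max g_s$ and fix an action $a_I$ with $g_s(a_I-X_s)=\gamma_I$. Let $k_j=ML\Delta_j/\varepsilon$, an integer. Then

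$$\Delta_jk_jw_j=L\varepsilon W. \tag{A3}$$

The good event consists of three statements.

**(G1)** In every block, hold and scout, the sum of the first $i$ rewards is within $\sqrt{iL}$ of the sum of their conditional means, for every $i$. The same holds for the weighted rewards of every pair in every test. For tracker samples, the conditioning is on the history before the action is drawn.

**(G2)** Every block launches at most $k_j$ scouts of type $j$.

**(G3)** For every block, type $j$ and time $t$ in the block, suppose that $[t_0,t]$ contains at least $k_j$ quiet windows of type $j$. Among the $k_j$ of them with largest $\gamma_I$, with ties broken by time, some window $I$ has a scout at $a_I$.

For (G1), the summands lie in $[0,2]$, so Azuma–Hoeffding bounds each failure probability by $2e^{-L/2}$. There are $O(T^4)$ choices of starting slot, length, and pair or type.

For (G2), the count is dominated by a binomial variable with mean $k_j/L\ge1$. It exceeds $k_j$ with probability at most $2^{-L}$.

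For (G3), condition on the history before the block. For each $t$ the list of windows is deterministic, because the responses are fixed in advance. Each window independently receives the required scout with probability $\varepsilon/(M\Delta_j)$. The failure probability is at most $e^{-L}$.

A union bound gives the good event probability at least $1-1/T$. We work on this event in A.4 and A.5.

Suppose a scout plays $a_I$ in a quiet window of type $j$. All its means are at least $\gamma_I-\Delta_j-\zeta$. If it is aborted, then (G1) and $\sqrt{n_jL}=L/\Delta_j$ show that the record exceeded one of these means. If it finishes, then $\bar Y-\Delta_j\ge\gamma_I-3\Delta_j-\zeta$. The record never decreases within a block, so (G3) implies:

**(G4)** Fewer than $k_j$ quiet windows of type $j$ inside $[t_0,t]$ have $\gamma_I>r_t+3\Delta_j+\zeta$.

### A.4 Proof of Lemma 3

The last slot of the block costs at most 1, so we may assume that $|B|\ge2$. Let $t$ be the preceding slot. No alarm was raised at $t$, so

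$$\sum_{s=t_0}^t(\mu_s^*-Y_s)\le100L^2\varepsilon W+2\zeta|B|+\sum_{s=t_0}^t\ell_s,\qquad\ell_s=(\mu_s^*-r_t-2\zeta)_+.$$

If $s$ lies in a quiet window $I$ of type $j$, then $\mu_s^*\le\gamma_I+\Delta_j+\zeta$. In that case $\ell_s>4\Delta_j$ implies $\gamma_I>r_t+3\Delta_j+\zeta$.

At most $S_B+V_B/\Delta_j$ complete windows of type $j$ are not quiet, and at most one is incomplete. By (G4),

$$\#\{s:\ell_s>4\Delta_j\}\le w_j\,(k_j+S_B+V_B/\Delta_j).$$

Splitting the values of $\ell_s$ into dyadic ranges gives

$$\sum_s\ell_s\le4\Delta|B|+\sum_{j:\,\Delta_j\ge\Delta}8\Delta_jw_j\,(k_j+S_B+V_B/\Delta_j).$$

The claim follows from (A3), $J\le L$ and $\Delta_jw_j=2L^2/\Delta_j$. ∎

### A.5 Proof of Lemma 4

Fix a slot $t$ of the block such that the deformation on $[t_0,t]$ is at most $\varepsilon$. We show that no alarm is raised at $t$. All slots below lie in this interval.

Put $g=g_{t_0}$ and $u=\max g+2\varepsilon\le2$. For the current pattern, let $f(x)=\sum_a\kappa_x(a)g(a)$. Since $\zeta\le\varepsilon$,

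$$|F_s(x)-f(x-X_s)|\le2\varepsilon,\qquad\mu_s^*\le u. \tag{A4}$$

By (G1), each new record is at most the average of the means of its scout. Hence $r_s\le u$.

We have $p\ge2mLn$. A stage lasts at most $7mn$ slots and a window at most $2Ln$. Therefore each of the following contains at most one move: three consecutive stages; a window followed by two stages; two consecutive windows of the same type. Call a test *clean* if it contains no move.

**Step 1: survivors are good on average.** Let $x$ survive a test. By (G1) and (A1), the sum of $\theta-F_s(x)$ over the samples of its surviving pair is at most $5H$. By (A4), the average of $f(x-X_s)$ over these samples is at least $\theta-7\varepsilon$.

Let $s_i$ be the first slot of round $i$. At most one round contains a move, and $1/n\le\varepsilon$. Thus

$$\frac1n\sum_{i=1}^nf(x-X_{s_i})\ge\theta-8\varepsilon. \tag{A5}$$

The slots $s_i$ are the same for all survivors.

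**Step 2: the tracker never loses its level.** Call a center $z$ *valid at slot $s$* if some $x\in z+Q$ has $f(x-X_s)\ge\theta$.

After a restart by a scout, the new center is valid at one of that scout's slots. Indeed, one of its means is at least $r$, and $\theta=r-2\varepsilon$. The first center of the block is valid at $t_0$, because then $\theta<0$.

After a merge of $z$ and $y$, average (A5) over these two points. By (2), the center $z$ is valid at some $s_i$ for the new pattern and the lowered level.

Now number the tests since the latest restart or merge. We prove by induction that every completed clean test has a survivor and, unless it causes a merge, an outcome that is valid during that test.

At the start of a clean test, $Z$ contains a center $z$ that was valid at a slot $s$ separated from the test by at most one move. For the first two tests, take the center supplied by the restart or merge. For a later test, one of the preceding two tests was clean, and we take its outcome.

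Let $x\in z+Q$ witness validity. The position during the present test is $X_s+\xi$ for some $\xi\in\mathcal N$. The pair $(z+\xi,x+\xi)$ is activated, and

$$f\big((x+\xi)-(X_s+\xi)\big)=f(x-X_s)\ge\theta.$$

By (A1) and (A4), its weighted rewards have conditional means at least $\theta-3\varepsilon$. Its deficit is therefore always at most $3\varepsilon n+H=4H$, so $x+\xi$ survives. If no merge follows, all survivors lie in $z'+Q$, where $z'$ is the outcome. Hence $z'$ is valid, which completes the induction.

One of any two consecutive tests is clean, so the two outcomes are never both empty. Moreover, Lemma 1 shows that the level in force at slot $s$ satisfies

$$\theta_s\ge r_{s-1}-(2+\tfrac85L^2)\varepsilon. \tag{A6}$$

It remains to rule out (4).

**Step 3: counting holds and tests.** The *span* of a hold runs from the start of the test or scout window that supplied the latest outcome to the end of the hold. For the first hold it starts at $t_0$. A skipped hold is counted as a hold of length zero. Call a hold *disturbed* if its span contains a move.

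An undisturbed hold is not skipped, by Step 2. Its center satisfies $f(z-X_s)\ge\theta-8\varepsilon$ throughout the hold, by (A5) or by the restart and merge cases of Step 2. Hence

$$F_s(z)\ge\theta-10\varepsilon. \tag{A7}$$

Its running sum is at most $10mH+\sqrt{mnL}\le11mH$, so its stopping boundary is not crossed.

A move lies in at most $J+1\le L$ spans: at most one through a scout window of each type, and at most one through the tracker's own activity. Since $W/(mn)\ge2L$, the number of disturbed holds is at most

$$L(W/p+1)\le W/(mn).$$

Every test follows a disturbed hold or a hold of $mn$ samples. So at most $2W/(mn)$ tests are started.

**Step 4: the record rises quickly.** Here every window without a move is quiet and has $\gamma_I\ge\max g-\varepsilon$. At least $k_j$ of the first $2k_j$ windows of type $j$ are quiet. By (G4), $u-r_s\le7\Delta_j$ once $2k_jw_j$ slots have passed. Using (A3),

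$$\sum_s(u-r_{s-1})\le7\varepsilon W+\sum_{j=1}^J14\Delta_j\cdot2k_jw_j\le(7+28L^2)\varepsilon W. \tag{A8}$$

**Step 5: bounding $D_t$.** Let $\varphi_s$ be the conditional mean of $Y_s$ used in (G1). Since $r_t\le u$ and $\sqrt{WL}\le\varepsilon W$,

$$D_t\le\sum_s(u-\varphi_s)+\varepsilon W.$$

We consider the three kinds of slots. The estimates also apply to activities that are interrupted or still running.

*Scouts.* The abort rule and (G1) give $\sum(r_{s-1}-\varphi_s)\le3L/\Delta_j$ for each scout of type $j$. By (G2), the total over all scouts is at most $\frac32L\varepsilon W$.

*Holds.* By (A7), the undisturbed holds together have $\sum(\theta_s-\varphi_s)\le10\varepsilon W$. By the stopping rule and (G1), each disturbed hold contributes at most $13mH$. By Step 3, these contributions total at most $13\varepsilon W$.

*Tests.* Fix a sampled center $z$. Choose a pair $(z,x)$ that was active at every sample from $z$. Its deficit is at most $4H+1$, so $\sum(\theta-F_s(x))\le5H+1$ over these samples. By (A2),

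$$\sum(u-F_s(z))\le2\sum(u-\theta)+14H.$$

There are at most $2m$ centers per test and at most $2W/(mn)$ tests. The terms $14H$ therefore total at most $56\varepsilon W$.

Both $u-r_{s-1}$ and $u-\theta_s$ are nonnegative. Adding the three estimates and using (A6) and (A8),

$$D_t\le2\sum_s(u-r_{s-1})+\big(\tfrac{16}5L^2+\tfrac32L+84\big)\varepsilon W\le\big(60L^2+\tfrac32L+98\big)\varepsilon W.$$

This is below $100L^2\varepsilon W$, so no alarm is raised at $t$. ∎

### A.6 Proof of Theorem 1

Let $\varepsilon_*$ be the smallest power of two such that

$$\varepsilon_*^2\ge\frac{2ML^2}T,\qquad\varepsilon_*^2\ge\frac{2mL^2}p,\qquad\varepsilon_*^3\ge\frac{2ML^2V}T,\qquad\varepsilon_*\ge\zeta. \tag{A9}$$

Then $\varepsilon_*T\le CL\Psi$. If $\varepsilon_*>1/2$, the theorem follows from $R(T)\le T$. Otherwise, work on the good event.

The initial accuracy is at most $\varepsilon_*$. At accuracy $\varepsilon_*$, at most $T/W$ blocks reach full length. By Lemma 4, at most $V/\varepsilon_*$ blocks end in an alarm, and $V/\varepsilon_*\le T/W$ by (A9). Thus the accuracy is never doubled beyond $\varepsilon_*$.

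Each accuracy is used for at most $2T/W+1\le3T/W$ blocks. The sum of $\varepsilon W$ over all blocks is therefore at most $6\varepsilon_*T$.

Apply Lemma 3 with $\Delta=\varepsilon_*$ to every block. There are at most $T/p+1$ moves, so

$$\sum_{s=1}^T(\mu_s^*-Y_s)\le C\Big[L^2\varepsilon_*T+\frac{L^2(T/p+1)}{\varepsilon_*}+\frac{L^2V}{\varepsilon_*^2}\Big].$$

By (A9), the last two terms in the brackets are each at most $\varepsilon_*T$. The complement of the good event adds at most 1 to the expectation. Hence $R(T)\le CL^3\Psi$. ∎

### A.7 Proof of Theorem 2

We use the following bound [4, Theorem A.2]. One of $k\ge2$ Bernoulli arms, chosen uniformly, has mean $1/2+h$, and the others have mean $1/2$. Over $\tau$ slots, every policy has expected regret at least

$$h\tau\Big(1-\frac1k-\frac12\sqrt{-\frac\tau k\ln(1-4h^2)}\Big).$$

In particular,

$$\text{the regret is at least } h\tau/4\quad\text{if } h\le\tfrac15\min\{1,\sqrt{k/\tau}\}. \tag{A10}$$

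Extra arms known to have mean $1/2$ do not help, since their samples can be simulated. In each construction below the peak is drawn afresh for each interval. We apply (A10) to each complete interval, conditionally on the past.

1. **Search.** A fixed peak, with $k=M$ and $\tau=T$, gives $c\min\{T,\sqrt{MT}\}$.

2. **Motion.** Suppose $p\le T$. Every $p$ slots, shift the peak by a uniform element of $\mathcal N$. Taking $k=m$ and $\tau=p$ gives $cT\min\{1,\sqrt{m/p}\}$. If $p>T$, the first construction already gives this bound.

3. **Deformation.** Suppose $V>0$, and keep $X_t$ constant. Put $\tau=\max\{M,\lceil M^{1/3}(T/V)^{2/3}\rceil\}$ and $h=\frac15\sqrt{M/\tau}$. Redraw the peak uniformly from $\mathcal A$ every $\tau$ slots. The deformation is at most $hT/\tau\le V$. If $\tau\le T$, the regret is at least $hT/8\ge c\min\{T,(MV)^{1/3}T^{2/3}\}$. If $\tau>T$, then $M>T$ or $V<\sqrt{M/T}$, and the first construction suffices.

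4. **Model error.** Take $g_t\equiv1/2$, and redraw a peak of height $\min\{\zeta,1/5\}$ in every slot. This gives $cT\min\{1,\zeta\}$.

Each construction is a distribution over sequences in $\mathcal C(p,V,\zeta)$, so some fixed sequence attains its bound. The largest of the four bounds is at least $c\min\{T,\Psi\}$. ∎

For the remark after Theorem 2, take steps to adjacent cells of $\mathbb Z_k^d$ and use cycles of $2kp$ slots. In the first half of a cycle the response is flat, while the designated optimum walks at the permitted speed to a uniformly random action. In the second half a peak is raised there. Applying (A10) with $k^d$ arms and $\tau=kp$ gives the stated bound.

### A.8 Proof of Theorem 3

**Upper bound.** Let $k=\lfloor\min\{T^{1/(d+2)},v^{-1/3}\}\rfloor$. If $k<3$, the bound is trivial. Otherwise put $h=1/k$ and $p=\lfloor h/v\rfloor\ge1$. Run LEM on the grid of spacing $h$, with steps $\{-h,0,h\}^d$.

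Define $X_t$ by rounding $x_t$ down to the grid once every $p$ slots and keeping it constant in between. Successive values differ by an allowed step, and $|x_t-X_t|\le2h$. The grid responses thus belong to $\mathcal C(p,0,2h)$.

Restricting the actions to the grid costs at most $hT$. By Theorem 1, the regret is at most

$$C\Big(\sqrt{k^dT}+T\sqrt{3^dv/h}+hT\Big)\ln^3T,$$

and the choice of $k$ gives the claim.

**Lower bound.** Use Bernoulli rewards and the cone $g(a)=1/2+(h-|a|)_+$.

For the stationary term, take $h=\frac1{10}T^{-1/(d+2)}$. Place the cone uniformly at one of $\lfloor1/(2h)\rfloor^d$ centers whose open balls of radius $h$ are disjoint. A sample inside a ball can be simulated from a sample at its center, by replacing that sample with a fair bit with the appropriate probability. Playing the center never increases regret. Since $\lfloor1/(2h)\rfloor^d\ge\max\{2,25h^2T\}$, (A10) gives regret at least $hT/4$.

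For the motion term, take $h=c_0v^{1/3}$ with $c_0$ a small constant, and put $\tau=\lceil h/v\rceil$. Use cycles of $2\tau$ slots. In the first half of a cycle the cone slides by $+h$ or $-h$ along the first axis, according to a fresh fair coin. In the second half it rests.

Given the past, the divergence between the two laws of a cycle's observations is at most $C\tau h^2\le C(c_0^3+c_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. While the cone rests, the two possible open balls are disjoint. The gaps of any action under the two signs therefore add up to at least $h$, and each resting slot has expected regret at least $h/4$.

If $T\ge2\tau$, summing over complete cycles gives $cv^{1/3}T$. If $T<2\tau$, then $\tau\ge2$ and $v<4h/T$. Hence $v^{1/3}T\le C\sqrt T$, and the stationary term dominates. ∎
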